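# Optimal rates of convergence of sample average approximation under heavy tails and dependent sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the sample average approximation (SAA) can converge under heavy tails when each scenario must have the true distribution, but the dependence between scenarios may be chosen freely. Consider Hölder random functions on a cube whose Hölder norm has tail at most $t^{-p}$, where $p>1$. In the worst case over this class, the best attainable probability of a uniform error above $\epsilon$ has order $N^{-b}\epsilon^{-p}$ for large sample sizes $N$. Here $b=p$ if $N$ is known in advance, $b=\max\{p/2,p-1\}$ if one sequence must serve all $N$, and $b=p-1$ if that sequence must be stationary. In the last two cases the lower bound holds for infinitely many $N$. Except at one borderline value of $p$, we also find the order of the sample size at which these rates set in. For nonnegative continuous convex costs on a polytope, each rate is attainable in the summable sense of Baum and Katz exactly when the maximal cost has a finite $p$th moment. Under regular variation, we compute the exact asymptotics of the smallest failure probability for a known sample size.

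**Keywords:** SAA, heavy tailed distributions, dependent sampling, optimal rate, Baum–Katz theorem, discrepancy

## 1 Introduction

The SAA replaces an expected cost $f(x)=\mathbb E[F(x,\xi)]$ by the average $\hat f_N(x)=\frac1N\sum_{i=1}^NF(x,\xi^i)$ over $N$ scenarios. Errors in optimal values and solutions are controlled by

$$\Delta_N:=\sup_{x\in\mathcal X}|\hat f_N(x)-f(x)|.$$

Under light tails and suitable regularity, $\mathbb P\{\Delta_N>\epsilon\}$ decays exponentially for independent identically distributed (iid) scenarios and for several dependent designs [2, 3, 4].

Jiang, Chen and Yang [1] treated heavy tails. For iid sampling of an H-calm function with $p\ge2$ moments, they proved the bound $C/(N^{p/2}\epsilon^p)$ for large $N$, with $C$ depending on $\epsilon$. For dependent sampling they assumed a pointwise rate $1/\beta(N)$ and deduced the same uniform rate. This raises the question of which rates dependence can actually produce. *If every scenario has the law of $\xi$, how small can the failure probability be made?*

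For iid sampling the correct exponent is $p-1$, by the theorems of Baum and Katz [5] and Nagaev [7]. Lacker [8] obtained such rates for stochastic programs. Nonasymptotic bounds for iid SAA are given in [9, 10], and Bartl and Mendelson [11] obtain better confidence by replacing the sample average with a different estimator.

The closest work on choosing the dependence concerns scalar risk aggregation. Extremal couplings of a fixed number of variables with a monotone density are found in [12, 13]. Wang and Wang [14] construct identically distributed sequences whose centered partial sums are dominated by a single random variable. That variable has one moment fewer than the marginal law, which again gives the exponent $p-1$. Louart and Tan [15] study the opposite problem of bounds valid under every dependence.

The answer to our question depends on how samples of different sizes are related. A *sample* is a vector $(\xi^1,\dots,\xi^N)$ with arbitrary joint law in which each entry has the law $P$ of $\xi$. We distinguish three types of sampling scheme and attach an exponent $b$ to each.

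| Type | Requirement | Exponent $b$ |
|---|---|---|
| fixed-size | a separate sample for each $N$ | $p$ |
| extensible | the samples are the initial segments of one sequence | $\max\{p/2,\ p-1\}$ |
| stationary | that sequence is strictly stationary | $p-1$ |

Our contributions are as follows.

- For Hölder random functions with tail exponent $p>1$, the optimal worst-case failure probability of each type has order $N^{-b}\epsilon^{-p}$, with constants free of $N$ and $\epsilon$. For the last two types, optimality refers to the upper limit in $N$. Outside one borderline case, we also determine the order of the smallest $N$ at which the bounds can hold (Theorems 3.2 and 3.4).

- For any continuous random function whose supremum norm has a finite $p$th moment, simple schemes attain $o(N^{-b})$. For nonnegative convex costs on a polytope, this moment condition is equivalent to the summable form of the rate (Theorem 4.2).

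- For regularly varying random functions, we find the exact asymptotics of the best fixed-size scheme (Theorem 4.3).

Thus the expression $N^{-p/2}\epsilon^{-p}$ of [1] is the optimal rate for extensible sampling when $1<p\le2$, although iid sampling cannot reach it when $p<2$. For $p\ge2$, no extensible scheme improves on the iid exponent in the worst case. We have not found these results in the literature.

Several tools are borrowed. Gathering the upper tails of all variables on one event is familiar from risk aggregation [13]. Partial coloring, chaining, halving and Hadamard lower bounds are standard in discrepancy theory [16, 17, 18], and randomized halving is used for sampling in [19]. Our lower bound for stationary sequences adapts Stein's reverse maximal inequality [20].

Section 2 collects preliminary lemmas. Section 3 treats the worst case over a Hölder class, and Section 4 treats a given random function. Section 5 contains the applications to stochastic optimization, and Section 6 concludes.

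Throughout, $p>1$, the set $\mathcal X\subseteq\mathbb R^n$ is compact, and $F$ is continuous in $x$ and measurable in $\xi$. We write $\|\cdot\|_\infty$ for the norm of $C(\mathcal X)$. The function $\kappa$ is integrable and satisfies $\|F(\cdot,\xi)\|_\infty\le\kappa(\xi)$, and $Z(\xi):=F(\cdot,\xi)-f$. For $0<\gamma\le1$, $\|g\|_\gamma$ is the larger of $\|g\|_\infty$ and the $\gamma$-Hölder constant of $g$. In Sections 2 and 3, $\mathcal X=[0,1]^n$, and $C,c$ denote positive constants depending only on $n,\gamma,p$ and the auxiliary exponent $\tau$ introduced below.

## 2 Preliminaries from discrepancy theory

This section provides two tools. The first balances scenarios of moderate size, and the second restores the tail of the distribution. We start from the partial coloring lemma of Lovett and Meka.

**Lemma 2.1** ([16]). *Let $w\in[-1,1]^k$. Let $a_j\in\mathbb R^k$ and $\lambda_j\ge0$ be countable families with $\sum_je^{-\lambda_j^2/16}\le k/16$. Then some $w'\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies $|\langle w'-w,a_j\rangle|\le\lambda_j\|a_j\|_2$ for all $j$.*

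The statement in [16] has finitely many constraints and coordinates within an arbitrarily small distance of $\pm1$. The form above follows by compactness.

**Lemma 2.2.** *Let $\tau\in(0,1)$ with $\tau\ge\frac12-\frac\gamma n$, and let $\|g_i\|_\gamma\le1$ for $i=1,\dots,M$.*

*(a) There are signs $\sigma_i\in\{-1,1\}$ with $\|\sum_i\sigma_ig_i\|_\infty\le CM^\tau$.*

*(b) The functions can be ordered so that, for all $t\le M$,*
$$\Big\|\sum_{i\le t}g_i-\frac tM\sum_{i\le M}g_i\Big\|_\infty\le CM^\tau .$$

*Proof.* Part (a): Let $G_j=(2^{-j}\mathbb Z\cap[0,1))^n$. For $x\in G_j$ with $j\ge1$, let $x'\in G_{j-1}$ be obtained by rounding down. Then $\|x-x'\|_2\le\sqrt n\,2^{-j}$.

Start from $w=0\in[-1,1]^M$. Suppose that $k\ge32$ coordinates of $w$ are not yet $\pm1$, and let $j_0$ be the largest integer with $2^{nj_0}\le k/32$. Apply Lemma 2.1 to these $k$ coordinates, with the following constraints:

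- the vectors $(g_i(x))_i$ for $x\in G_{j_0}$, with threshold $0$;
- the vectors $(g_i(x)-g_i(x'))_i$ for $x\in G_{j_0+l}$ and $l\ge1$, with threshold $4\sqrt{(n+1)l}$.

The lemma applies because $2^{nj_0}\big(1+\sum_{l\ge1}2^{nl}e^{-(n+1)l}\big)\le k/16$. Telescoping along $x,x',x'',\dots$ and using the density of the grids gives

$$\Big\|\sum_i(w_i'-w_i)g_i\Big\|_\infty\le C\sqrt k\sum_{l\ge1}\sqrt l\,2^{-\gamma(j_0+l)}\le Ck^{\frac12-\frac\gamma n}\le Ck^\tau .$$

Each step at least halves $k$, so these errors sum to at most $CM^\tau$. When fewer than $32$ coordinates remain, round them arbitrarily.

Part (b): Let $M\ge2$. Pair the functions, leaving at most one over, and apply (a) to the differences. This splits the family into parts of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. The sum over each part is within $CM^\tau$ of its proportional share of the total. Order each part recursively and concatenate. The error of an initial segment exceeds the largest error within a part by at most $CM^\tau$. Since $\lceil M/2\rceil\le2M/3$, the errors sum geometrically. $\square$

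Write $Q_L$ for the law of $\xi$ conditioned on $\kappa(\xi)\le L$.

**Lemma 2.3.** *Let $\zeta\sim Q_L$ and $\eta\sim P$ be independent. Put $\xi'=\eta$ if $\kappa(\eta)>L$, and $\xi'=\zeta$ otherwise. Then $\xi'\sim P$ and*
$$\|Z(\xi')-Z(\zeta)\|_\infty\le2\kappa(\eta)\mathbf 1_{\{\kappa(\eta)>L\}}.\tag{1}$$

*Proof.* The law of $\xi'$ is $P(\,\cdot\cap\{\kappa>L\})+P\{\kappa\le L\}Q_L=P$. When a replacement occurs, $\kappa(\zeta)\le L<\kappa(\eta)$, which gives (1). $\square$

We call this operation *splicing $\eta$ into $\zeta$ at level $L$*. The same $\eta$ may be spliced into many entries of a sample. This is the source of the exponents $p$ and $p/2$ below.

## 3 Optimal uniform rates for Hölder random functions

In this section we find the worst-case rates over the class $\mathcal H$ of problems $(P,F)$ that admit a function $\kappa$ with

$$\|F(\cdot,\xi)\|_\gamma\le\kappa(\xi),\qquad P\{\kappa>t\}\le t^{-p}\quad(t>0).$$

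The first condition is a uniform version of the H-calmness used in [1]. No regularity in $\xi$ is assumed. Put

$$\theta:=\max\Big\{\frac1p,\ \frac12-\frac\gamma n\Big\},\qquad\text{so that}\qquad\frac1{1-\theta}=\max\Big\{\frac p{p-1},\ \frac{2n}{n+2\gamma}\Big\}.\tag{2}$$

We call $\frac1p=\frac12-\frac\gamma n$ the *borderline case*.

### 3.1 Upper bounds

In this subsection we exclude the borderline case. If $\frac12-\frac\gamma n>\frac1p$, put $\tau=\theta$. Otherwise fix $\tau$ strictly between $\max\{0,\frac12-\frac\gamma n\}$ and $\frac1p$.

We first show that truncated scenarios can be sampled with an error bound that holds with probability one.

**Proposition 3.1.** *Let $(P,F)\in\mathcal H$, $m\ge1$ and $L\ge2m^\theta$. There are $\zeta^1,\dots,\zeta^m$, each with law $Q_L$, such that almost surely*
$$\max_{t\le m}\Big\|\sum_{i\le t}Z(\zeta^i)\Big\|_\infty\le C_0L,$$
*where $C_0$ depends only on $n,\gamma,p$.*

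*Proof.* Note that $P\{\kappa>L\}\le\frac12$, that $m\le L^p$, and that $\|f\|_\gamma\le\mathbb E\kappa\le p/(p-1)$. Divide $\{\kappa\le L\}$ into the shells

$$A_0=\{\kappa\le1\},\qquad A_\ell=\{2^{\ell-1}<\kappa\le\min(2^\ell,L)\},\quad1\le\ell\le\lceil\log_2L\rceil .$$

On $A_\ell$ we have $\|Z\|_\gamma\le C2^\ell$. The numbers $T_\ell:=mQ_L(A_\ell)+2$ satisfy $T_\ell\le Cm2^{-p\ell}+2$. Hence

$$\sum_\ell2^\ell T_\ell^\tau\le CL+Cm^\tau\sum_\ell2^{\ell(1-p\tau)}\le CL.\tag{3}$$

Indeed, if $\tau>1/p$, the second term is at most $Cm^\theta$. If $\tau<1/p$, it is at most $CL(m/L^p)^\tau$.

*Step 1: discretization.* By the Arzelà–Ascoli theorem, each shell has a finite measurable partition into cells on which $Z$ varies by at most $1/m$ in $\|\cdot\|_\infty$. Discard the null cells. For cell $k$, let $z_k$ be a value of $Z$ on it, and let $t_k$ be $m$ times its $Q_L$-probability. Then $\sum_kt_k=m$. Since $\mathbb EZ=0$,

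$$\Big\|\sum_kt_kz_k\Big\|_\infty\le1+2m\,\mathbb E\big[\|Z\|_\infty\mathbf 1_{\{\kappa>L\}}\big]\le1+CmL^{1-p}\le CL.$$

*Step 2: unbiased rounding.* We round the weights $t_k$ to integers by a randomized form of the method of [17]. Choose $J\ge1$ with $2^J$ at least the number of cells. Let $U$ be uniform on $[0,1)$, and replace $t_k$ by

$$2^{-J}\Big(\big\lfloor U+2^J\textstyle\sum_{h\le k}t_h\big\rfloor-\big\lfloor U+2^J\sum_{h<k}t_h\big\rfloor\Big).$$

This preserves nonnegativity, the total $m$, and the expectation of each weight. Each weight moves by at most $2^{-J}$. Hence the total weight of each shell moves by at most $1$, and $\sum_kt_kz_k$ moves by at most $CL$.

Now take $j=J,J-1,\dots,1$ in turn, and suppose that all weights are multiples of $2^{-j}$. The number of cells with $2^jt_k$ odd is even, because $\sum_k2^jt_k=2^jm$. Pair these cells within each shell, leaving at most one per shell, and then pair the leftover cells. Give opposite signs to the members of each pair. Within a shell, choose these signs by applying Lemma 2.2(a) to the differences $z_k-z_{k'}$. Multiply all signs by one independent fair sign, and add $2^{-j}$ times the resulting sign to each of these weights.

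The weights become nonnegative multiples of $2^{-j+1}$, and their total and expectations are unchanged. The total weight of each shell moves by at most $2^{-j}$, so that of $A_\ell$ never exceeds $T_\ell$. Consequently, at most $2^jT_\ell$ cells of $A_\ell$ take part in step $j$. By (3), this step moves $\sum_kt_kz_k$ by at most

$$C2^{-j}\sum_\ell2^\ell(2^jT_\ell)^\tau\le C2^{-j(1-\tau)}L.$$

These bounds are summable in $j$. The final weights are therefore integers with the original expectations, and $z:=\sum_kt_kz_k$ satisfies $\|z\|_\infty\le CL$.

*Step 3: ordering.* List each cell $k$ exactly $t_k$ times. Shell $A_\ell$ receives $M_\ell\le T_\ell$ entries. Order them by Lemma 2.2(b), and give the $i$th of them the label $i/M_\ell$. Merge all shells in increasing order of label.

An initial segment ending at label $u$ contains an initial segment of each shell, whose length differs from $uM_\ell$ by at most one. Its sum therefore differs from $uz$ by at most $C\sum_\ell2^\ell T_\ell^\tau\le CL$. Thus all initial sums have norm at most $CL$.

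Rotate the list cyclically by an independent uniform amount, which at most triples this bound. Replace each entry by a draw from $Q_L$ conditioned on its cell, which adds at most $1$. A given position holds cell $k$ with probability $\mathbb E[t_k]/m$, so each resulting scenario has law $Q_L$. $\square$

We call such a vector an *$(m,L)$-block*.

**Theorem 3.2.** *Suppose that: (i) $(P,F)\in\mathcal H$; (ii) $0<\epsilon\le1$; (iii) $\frac1p\ne\frac12-\frac\gamma n$. For each of the three types there is a scheme, depending on the problem and on $\epsilon$, such that*
$$\mathbb P\{\Delta_N>\epsilon\}\le\frac C{N^b\epsilon^p}\qquad\text{for all }N\ge C\epsilon^{-1/(1-\theta)} .$$

*Proof.* Let $\lambda\in(0,1)$ be a sufficiently small constant, and put $m_0=\lceil(2/(\lambda\epsilon))^{1/(1-\theta)}\rceil$. An $(m,\lambda\epsilon m)$-block exists for every $m\ge m_0$. Let $N\ge m_0$. In each construction below, Lemma 2.3 shows that every scenario has law $P$.

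*Fixed-size schemes.* Take an $(N,\lambda\epsilon N)$-block, and splice one independent $\eta\sim P$ into all its entries. If $\kappa(\eta)\le\lambda\epsilon N$, then $\Delta_N\le C_0\lambda\epsilon\le\epsilon$. So the failure probability is at most $(\lambda\epsilon N)^{-p}$.

*Extensible schemes with $p\le2$.* Concatenate $(m_k,\lambda\epsilon m_k)$-blocks, where $m_k=2^km_0$ for $k\ge0$. Splice one independent $\eta\sim P$ into every entry, at the level of its block.

The blocks that meet $\{1,\dots,N\}$ have total length at most $3N$. Before splicing, the first $N$ terms therefore sum to a function of norm at most $3C_0\lambda\epsilon N\le\epsilon N/2$. Block $k$ is replaced only if $m_k<\kappa(\eta)/(\lambda\epsilon)$, so at most $2\kappa(\eta)/(\lambda\epsilon)$ entries are replaced in all. By (1),

$$\Delta_N\le\frac\epsilon2+\frac{4\kappa(\eta)^2}{\lambda\epsilon N}.$$

Failure thus requires $\kappa(\eta)^2>\lambda\epsilon^2N/8$, which has probability at most $CN^{-p/2}\epsilon^{-p}$.

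*Stationary schemes, and extensible schemes with $p>2$.* Put $L=\lambda\epsilon m_0$. Concatenate iid $(m_0,L)$-blocks and delete the first $D$ entries, where $D$ is independent and uniform on $\{0,\dots,m_0-1\}$. Splice $\eta^i$ into the $i$th entry at level $L$, where the $\eta^i$ are iid with law $P$ and independent of the rest. The resulting sequence is stationary.

Put $y=\lambda\epsilon N$. Before splicing, the first $N$ terms sum to a function of norm at most $2C_0L(N/m_0+2)\le6C_0y$. Let

$$V_i=\kappa(\eta^i)\mathbf 1_{\{L<\kappa(\eta^i)\le y\}},\qquad V=\sum_{i\le N}V_i .$$

Since $m_0\le L^p$, we have $\mathbb EV\le CNL^{1-p}\le Cy$. By (1), $N\Delta_N\le Cy\le\epsilon N$ unless

$$\max_{i\le N}\kappa(\eta^i)>y\qquad\text{or}\qquad V-\mathbb EV>y.$$

The first event has probability at most $Ny^{-p}$.

For the second, put $u=N/m_0=y/L\ge1$ and $w=m_0L^{-p}\le1$, so that $Ny^{-p}=wu^{1-p}$. Fix $1<s<\min\{p,2\}$, and then fix $r>\max\{p,2\}$ with $(s-1)r/2\ge p-1$. The tail bound on $\kappa$ gives $\mathbb EV_1^r\le Cy^{r-p}$ and $\mathbb EV_1^2\le Cy^{2-s}L^{s-p}$. The inequalities of Markov and Rosenthal yield

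$$\mathbb P\{V-\mathbb EV>y\}\le\frac C{y^r}\Big(N\mathbb EV_1^r+(N\mathbb EV_1^2)^{r/2}\Big)\le C\Big(wu^{1-p}+(wu^{1-s})^{r/2}\Big)\le CNy^{-p}.$$

The failure probability is therefore at most $CN^{1-p}\epsilon^{-p}$. $\square$

In the borderline case, the same proofs work with $\theta$ and $\tau$ both replaced by any fixed number in $(1/p,1)$. The probability bounds keep their form, and the range of $N$ becomes slightly smaller.

### 3.2 Lower bounds

The next lemma explains why the three types differ. Large scenarios can be gathered on a rare event, but in a single sequence their accumulated size then spoils later averages.

**Lemma 3.3.** *Let $Y_1,Y_2,\dots$ each have the law of an integrable $Y\ge0$, with arbitrary dependence. Let $a>0$ and $r_N=\mathbb P\{Y_1+\dots+Y_N>aN\}$.*

*(a) For every $N$, we have $r_N\ge\mathbb P\{Y>aN\}$.*

*(b) With $b=\max\{p/2,p-1\}$, for every $M\ge1$,*
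$$\sum_{i\le M}i^{p-1}\,\mathbb P\{Y>2ai\}\le4\sum_{N\le2M^2}N^{b-1}r_N .$$

*(c) If the sequence is stationary, then for every $m\ge1$,*
$$\mathbb E\big[Y\mathbf 1_{\{Y>2am\}}\big]\le8a\sum_{N\ge m}\frac{r_N}N .$$

*Proof.* Part (a) follows from nonnegativity. It involves only one sample size, so it applies to fixed-size schemes as well.

Part (b): Let $I=\{i\le M:Y_i>2ai\}$ and $W=\sum_{i\in I}i\le M^2$. Suppose that $I$ is nonempty. Every element of $I$ is at most $W$. Hence, for all $N\in[W,2W]$,

$$Y_1+\dots+Y_N>2aW\ge aN.$$

It follows that

$$\sum_{N\le2M^2}N^{b-1}\mathbf 1_{\{Y_1+\dots+Y_N>aN\}}\ge\tfrac12W^b.$$

We also have $\sum_{i\in I}i^{p-1}\le2W^b$. For $p\ge2$, this follows from the superadditivity of $t^{p-1}$. For $p<2$, the indices $i\le\sqrt W$ contribute at most $W^{p/2}$, and the others contribute at most $W^{(p-2)/2}\sum_{i\in I}i=W^{p/2}$. Combine the two inequalities and take expectations.

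Part (c): Assume that the series converges. Bisect $\{1,\dots,2^Km\}$ repeatedly, down to intervals of length $m$. Call an interval *bad* if the average of the $Y_i$ over it exceeds $2a$. By stationarity and nonnegativity, an interval of length $l$ is bad with probability at most

$$\min_{l\le N<2l}r_N\le2\sum_{l\le N<2l}\frac{r_N}N.\tag{4}$$

Every index with $Y_i>2am$ lies in a maximal bad interval $J$. Unless $J$ is the whole interval, its parent is not bad, and so $\sum_{i\in J}Y_i\le4a|J|$. Let $\bar Y$ be the average over the whole interval. Sum over the maximal bad intervals, divide by $2^Km$, and apply (4) at each length. This gives

$$\mathbb E\big[Y\mathbf 1_{\{Y>2am\}}\big]\le8a\sum_{N\ge m}\frac{r_N}N+\mathbb E\big[\bar Y\mathbf 1_{\{\bar Y>2a\}}\big].$$

As $K\to\infty$, (4) shows that $\mathbb P\{\bar Y>2a\}\to0$. Averages of identically distributed integrable variables are uniformly integrable, so the last term tends to zero. $\square$

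**Theorem 3.4.** *Let $\theta$ be given by (2), the borderline case being allowed.*

*(a) For each $\epsilon\in(0,1]$ there is a problem in $\mathcal H$ for which every scheme of each type satisfies*
$$\limsup_{N\to\infty}N^b\,\mathbb P\{\Delta_N>\epsilon\}\ge c\,\epsilon^{-p}.$$
*For the same problem, every sample of any size $N$ satisfies*
$$\mathbb P\{\Delta_N>\epsilon\}\ge c\min\big\{(N\epsilon)^{-p},\ \epsilon^{p/(p-1)}\big\}.\tag{5}$$

*(b) For each $N$ there is a problem in $\mathcal H$ for which every sample of size $N$ satisfies $\Delta_N\ge cN^{\theta-1}$ almost surely.*

*Proof.* Part (a): Let $P\{\xi>t\}=t^{-p}$ for $t\ge1$, and let $F(x,\xi)=Y:=\xi\mathbf 1_{\{\xi>t_0\}}$. Choose $t_0>1$ so that $\mathbb EY=\frac p{p-1}t_0^{1-p}=\epsilon$. With $a=2\epsilon$, we have $\mathbb P\{\Delta_N>\epsilon\}\ge r_N$. Lemma 3.3(a) gives $r_N\ge\max\{t_0,aN\}^{-p}$. This proves (5) and the claim for fixed-size schemes.

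For the other types, suppose that $r_N\le BN^{-b}$ for all large $N$. For an extensible scheme, divide Lemma 3.3(b) by $\log M$ and let $M\to\infty$. This gives $(2a)^{-p}\le8B$. For a stationary scheme, divide Lemma 3.3(c) by $m^{1-p}$ and let $m\to\infty$. This gives $p(2a)^{1-p}\le8aB$. In both cases $B\ge c\epsilon^{-p}$.

Part (b): Let $M\le N$ be a power of two, and let $H$ be an $M\times M$ Hadamard matrix. Choose $x_1,\dots,x_M\in\mathcal X$ at mutual distances at least $h=\frac12M^{-1/n}$. Let $\xi$ take each of the values $1,\dots,M$ with probability $1/(2N)$, and the value $0$ otherwise. Put $L=(2N/M)^{1/p}$ and

$$F(\cdot,0)=0,\qquad F(x_k,j)=\tfrac12Lh^\gamma H_{kj}.$$

By McShane's extension theorem and truncation, $F(\cdot,j)$ extends to $\mathcal X$ with $\|F(\cdot,j)\|_\gamma\le L$. Since $P\{\xi\ne0\}=L^{-p}$, the problem belongs to $\mathcal H$.

Suppose that $j$ occurs $m_j$ times in the sample, and put $e_j=m_j-\frac12$. Then $|e_j|\ge\frac12$. Since $\|He\|_2=\sqrt M\,\|e\|_2$,

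$$N\Delta_N\ge\tfrac12Lh^\gamma\max_k|(He)_k|\ge\tfrac14Lh^\gamma\sqrt M\ge cN^{1/p}M^{\frac12-\frac\gamma n-\frac1p}.$$

Take $M=1$ if $\theta=1/p$, and $M\in(N/2,N]$ otherwise. $\square$

**Corollary 3.5.** *Exclude the borderline case, and let $\epsilon\in(0,1]$ and $\rho\in(0,1)$. Consider the least $N$ for which every problem in $\mathcal H$ has a sample of size $N$ with $\mathbb P\{\Delta_N>\epsilon\}\le\rho$. Up to constant factors, it equals*
$$\epsilon^{-1}\rho^{-1/p}+\epsilon^{-p/(p-1)}+\epsilon^{-2n/(n+2\gamma)}.$$

*Proof.* Theorem 3.2 gives the upper bound. Conversely, Theorem 3.4(b) forces $N\ge c\epsilon^{-1/(1-\theta)}$. Then $(N\epsilon)^{-p}\le C\epsilon^{p/(p-1)}$, and (5) gives $\rho\ge c(N\epsilon)^{-p}$. $\square$

**Remark 3.6.** For $p>2$ and fixed $\rho$, this sample size is of smaller order than the Monte Carlo size $\epsilon^{-2}$, in every dimension $n$. However, the schemes use the whole law of $F(\cdot,\xi)$, and we make no claim about their computational cost.

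The gain in failure probability is also paid for by larger errors when a failure occurs. For any sample of $Y\ge0$ with average $\bar Y_N$, superadditivity gives $\mathbb E(\bar Y_N-a)_+\ge\mathbb E(Y-aN)_+$. For a Pareto tail, the right side has order $N^{1-p}$.

The worst-case rates are now determined. We next show that the same exponents govern individual problems.

## 4 Optimal uniform rates for a given random function

In this section $\mathcal X$ is any compact set and no Hölder condition is imposed. Constants may depend on the problem and on $\epsilon$.

### 4.1 Necessary and sufficient moment conditions

Since $C(\mathcal X)$ is separable, for each $\epsilon>0$ there is a measurable, finitely valued map $\xi\mapsto F'(\cdot,\xi)$ such that $R(\xi):=\|F(\cdot,\xi)-F'(\cdot,\xi)\|_\infty$ has mean at most $\epsilon/8$. For any scenarios $\zeta^1,\dots,\zeta^N$,

$$\Big\|\frac1N\sum_iZ(\zeta^i)\Big\|_\infty\le\Big\|\frac1N\sum_iF'(\cdot,\zeta^i)-\mathbb EF'(\cdot,\xi)\Big\|_\infty+\frac1N\sum_iR(\zeta^i)+\frac\epsilon8 .\tag{6}$$

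We first record a standard truncation estimate.

**Lemma 4.1.** *Suppose that: (i) $\mathbb E\kappa^s<\infty$ for some $s\in(1,2]$; (ii) for each $N$, the scenarios $\zeta^1,\dots,\zeta^N$ are independent, with laws bounded by $2P$ and concentrated on $\{\kappa\le L_N\}$, where $L_N=o(N)$; (iii) the average of these $N$ laws tends to $P$ in total variation. Then, for all $\epsilon,k>0$,*
$$\mathbb P\Big\{\Big\|\frac1N\sum_iZ(\zeta^i)\Big\|_\infty>\epsilon\Big\}=O(N^{-k}).$$

*Proof.* We may assume that $L_N\ge\sqrt N$. Apply Hoeffding's inequality to the frequencies of the values of $F'$. By (iii), the first term on the right of (6) exceeds $\epsilon/4$ with exponentially small probability.

The second term has mean at most $\epsilon/4$. For large $N$ we have $R(\zeta^i)\le y:=2L_N$, and

$$v:=\sum_i\mathbb ER(\zeta^i)^2\le2Ny^{2-s}\,\mathbb ER(\xi)^s.$$

By Bennett's inequality [22, Theorem 2.9], $\sum_iR(\zeta^i)$ exceeds its mean by $t=\epsilon N/4$ with probability at most $(ev/(ty))^{t/y}$. The base is $O(N^{(1-s)/2})$ and the exponent tends to infinity. $\square$

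**Theorem 4.2.** *Fix one of the three types, with exponent $b$, and consider the condition*
$$\sum_{N\ge1}N^{b-1}\,\mathbb P\{\Delta_N>\epsilon\}<\infty.\tag{7}$$

*(a) If $\mathbb E\kappa^p<\infty$, there is a scheme of that type for which (7) holds and $\mathbb P\{\Delta_N>\epsilon\}=o(N^{-b})$, for all $\epsilon>0$. The scheme depends only on $P$, $\kappa$ and $p$.*

*(b) If (7) holds for one scheme of that type and one $\epsilon>0$, then $\mathbb E|F(x,\xi)|^p<\infty$ at every $x$ for which $F(x,\cdot)$ is bounded below.*

*(c) Let $\mathcal X$ be a polytope, and let $F\ge0$ be convex in $x$. Then some scheme of that type satisfies (7) if and only if $\mathbb E\|F(\cdot,\xi)\|_\infty^p<\infty$.*

*Proof.* Part (a): For stationary schemes, and for extensible schemes with $p>2$, use iid sampling. The Baum–Katz theorem [5] states that iid real variables with a finite $p$th moment satisfy

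$$\sum_NN^{p-2}\,\mathbb P\Big\{\sup_{M\ge N}|\bar Y_M-\mathbb EY|>\delta\Big\}<\infty\qquad(\delta>0).$$

These probabilities decrease in $N$, so they are $o(N^{1-p})$. Apply this to $R$ and to the indicators of the values of $F'$, and use (6).

For the remaining cases, choose $N_1<N_2<\cdots$ such that

$$\sum_{N\ge N_k}N^{p-1}P\{\kappa>N/k\}\le2^{-k}.$$

Put $L'_N=N/k$ for $N_k\le N<N_{k+1}$, and $L_N'=N$ for $N<N_1$. Let $L_N$ be the maximum of $L'_1,\dots,L'_N$, of $\sqrt N$, and of a median of $\kappa$. Then $L_N$ increases to infinity, $L_N=o(N)$, $Q_{L_N}\le2P$, and

$$\sum_NN^{p-1}P\{\kappa>L_N\}<\infty.\tag{8}$$

For a fixed-size scheme, take $N$ iid draws from $Q_{L_N}$ and splice one independent $\eta\sim P$ into all of them. By Lemma 4.1, the failure probability is at most $P\{\kappa>L_N\}+O(N^{-k})$ for every $k$. Both claims follow from (8) and the monotonicity of $L_N$.

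For an extensible scheme with $p\le2$, take independent $\zeta^i\sim Q_{L_i}$. Splice one independent $\eta\sim P$ into each $\zeta^i$ at level $L_i$. The sequence then begins with $T=\#\{i:L_i<\kappa(\eta)\}$ copies of $\eta$. By (8), $\mathbb ET^p<\infty$. By the Cauchy–Schwarz inequality, $W=2T\kappa(\eta)$ has a finite moment of order $p/2$. Now (1) and Lemma 4.1 give, for every $k$,

$$\mathbb P\{\Delta_N>\epsilon\}\le\mathbb P\{W>\epsilon N/2\}+O(N^{-k}),$$

and both claims follow.

Part (b): Let $Y=F(x,\xi)-\inf F(x,\cdot)$ and $a=\mathbb EY+\epsilon$. Then $r_N\le\mathbb P\{\Delta_N>\epsilon\}$. It suffices to show that $\sum_mm^{p-1}\mathbb P\{Y>2am\}<\infty$.

For fixed-size schemes, this follows from Lemma 3.3(a). For extensible schemes, let $M\to\infty$ in Lemma 3.3(b). For stationary schemes, Lemma 3.3(c) gives

$$\sum_mm^{p-1}\mathbb P\{Y>2am\}\le4\sum_mm^{p-2}\sum_{N\ge m}\frac{r_N}N\le C\sum_NN^{p-2}r_N<\infty .$$

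Part (c): Here $\|F(\cdot,\xi)\|_\infty$ is the maximum of $F(\cdot,\xi)$ over the vertices. Apply (b) at each vertex, and apply (a) with $\kappa=\|F(\cdot,\xi)\|_\infty$. $\square$

For $p=2$, part (b) says that complete convergence of the averages of a nonnegative, identically distributed sequence to its mean forces a finite variance, whatever the dependence. For iid sequences this is a theorem of Erdős [6].

### 4.2 The exact rate for a known sample size

Let $\pi_N(\epsilon)$ be the infimum of $\mathbb P\{\Delta_N>\epsilon\}$ over all samples of size $N$. Let $K\subseteq C(\mathcal X)$ be the closed convex hull of the support of $Z$. It contains $\mathbb EZ=0$. We write $d$ for distance in $C(\mathcal X)$.

Following [21], we call $Z$ *regularly varying* with index $p$ and limit measure $\nu$ if $P\{\|Z\|_\infty>t\}$ is regularly varying with index $-p$ and

$$\frac{P\{Z/t\in B\}}{P\{\|Z\|_\infty>t\}}\to\nu(B)\qquad(t\to\infty)$$

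for every Borel set $B$ bounded away from $0$ with $\nu(\partial B)=0$. The measure $\nu$ is finite on sets bounded away from $0$, and $\nu(tB)=t^{-p}\nu(B)$. The usual portmanteau inequalities hold for open and closed sets bounded away from $0$.

**Theorem 4.3.** *Let $Z$ be regularly varying with index $p>1$ and limit measure $\nu$. Then, for every $\epsilon>0$,*
$$\lim_{N\to\infty}\frac{\pi_N(\epsilon)}{P\{\|Z\|_\infty>N\}}=\nu\{z:d(-z,K)>\epsilon\}.$$

*Proof.* In any sample, $\frac1N\sum_{i\ge2}Z(\xi^i)\in K$ almost surely. Therefore $\Delta_N\ge d(-Z(\xi^1)/N,K)$. The portmanteau inequality for open sets gives the lower bound.

For the upper bound, fix $\epsilon'\in(0,\epsilon)$ and a finite set $A\subset K$ containing $0$. Put $\delta=(\epsilon-\epsilon')/3$. For each $a\in A$ there is a law $P_a$, with bounded density relative to $P$, under which $Z$ is bounded and has mean within $\delta$ of $a$. To obtain it, approximate $a$ by a convex combination of support points, and mix the laws conditioned on small balls around those points.

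Let $L_N=N^\beta$ with $1/p<\beta<1$, so that $NP\{\|Z\|_\infty>L_N\}\to0$. Partition $\{\|Z\|_\infty>L_N\}$ into sets $D_a$, $a\in A$, and a set $D_*$, such that

$$\|Z/N+a\|_\infty\le\epsilon'\ \text{ on }D_a,\qquad d(-Z/N,A)>\epsilon'\ \text{ on }D_*.$$

Define

$$\mu_N=P\big(\cdot\cap\{\|Z\|_\infty\le L_N\}\big)-(N-1)\sum_{a\in A}P(D_a)P_a .$$

For large $N$ this is a nonnegative measure bounded by $P$, and its mass $|\mu_N|$ tends to $1$. Generate $N$ scenarios in one of the following ways, and then permute them uniformly at random.

1. With probability $P(D_*)$, draw all of them from $P(\cdot\mid D_*)$.
2. With probability $NP(D_a)$, for each $a\in A$, draw one from $P(\cdot\mid D_a)$ and $N-1$ independently from $P_a$.
3. With probability $|\mu_N|$, draw all of them independently from $\mu_N/|\mu_N|$.

These probabilities sum to one. Each scenario has law

$$P(\cdot\cap D_*)+\sum_a\big[P(\cdot\cap D_a)+(N-1)P(D_a)P_a\big]+\mu_N=P.$$

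Apply Lemma 4.1 to the function $Z$, with envelope $\|Z\|_\infty$. In case 3, it shows that the failure probability is $O(N^{-k})$ for every $k$. In case 2, use it with $P_a$ in place of $P$. Outside an event of probability $O(N^{-k})$, the average of $Z$ over the $N-1$ draws is within $2\delta$ of $a$. Then $\Delta_N\le\epsilon'+2\delta+O(1/N)\le\epsilon$ for large $N$.

Thus $\pi_N(\epsilon)\le P(D_*)+O(N^{-k})$. The portmanteau inequality for closed sets gives

$$\limsup_{N\to\infty}\frac{\pi_N(\epsilon)}{P\{\|Z\|_\infty>N\}}\le\nu\{z:d(-z,A)\ge\epsilon'\}.$$

Let $A$ increase to a dense subset of $K$, and then let $\epsilon'\uparrow\epsilon$. The right side decreases to $\nu\{z:d(-z,K)\ge\epsilon\}$.

It remains to show that $E=\{z:d(-z,K)=\epsilon\}$ is $\nu$-null. The function $t\mapsto d(-tz,K)$ is convex and vanishes at $0$, so it takes the value $\epsilon$ at most once for $t>0$. The sets $tE$, $t\in[1,2]$, are therefore disjoint. They have measures $t^{-p}\nu(E)$ and lie in $\{\|z\|_\infty\ge\epsilon\}$, which has finite measure. Hence $\nu(E)=0$. $\square$

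For example, let $F(x,\xi)=\xi$, where $\xi$ has essential infimum $0$, mean $\mu$, and a regularly varying tail of index $-p$. Then $K$ is identified with $[-\mu,\infty)$, and

$$\pi_N(\epsilon)\sim(\mu+\epsilon)^{-p}\,P\{\xi>N\}.$$

Under iid sampling, the failure probability is asymptotic to $N\epsilon^{-p}P\{\xi>N\}$ [7]. The best dependence removes the factor $N$, and in this example its constant stays bounded as $\epsilon\downarrow0$.

## 5 Applications to stochastic optimization

This section transfers the preceding results to optimal values, optimal solutions and random set-valued mappings.

### 5.1 Optimal values and solutions

Let $v^*$ and $v_N$ be the minima of $f$ and $\hat f_N$ over $\mathcal X$, and let $S_N$ be the set of minimizers of $\hat f_N$. As usual,

$$|v_N-v^*|\le\Delta_N,\qquad\max_{x\in S_N}f(x)-v^*\le2\Delta_N.$$

So the upper bounds of Theorems 3.2 and 4.2(a) apply to both errors. The three exponents cannot be improved even for a linear program in one variable.

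**Corollary 5.1.** *Let $\xi\ge0$ and $a>\mathbb E\xi$, and consider $\min_{x\in[0,1]}\mathbb E[x(\xi-a)]$, whose solution is $x=1$. For each type, some scheme satisfies*
$$\sum_NN^{b-1}\,\mathbb P\{1\notin S_N\}<\infty$$
*if and only if $\mathbb E\xi^p<\infty$.*

*Proof.* The event $\{1\notin S_N\}$ equals $\{\xi^1+\dots+\xi^N>aN\}$, and on it $\Delta_N>a-\mathbb E\xi$. Sufficiency follows from Theorem 4.2(a). Necessity follows from the proof of Theorem 4.2(b), which uses only the probabilities $r_N$ of this event. $\square$

### 5.2 Random set-valued mappings

Let $\Phi(x,\xi)$ be a nonempty compact convex subset of $\mathbb R^n$, measurable in $\xi$ and continuous in $x$ for the Hausdorff distance $\mathbb H$. Write $\|\Phi(x,\xi)\|$ for the largest norm of its elements. Suppose that $\|\Phi(x,\xi)\|\le\kappa(\xi)$, with $\kappa$ integrable, and put

$$H_N=\sup_{x\in\mathcal X}\mathbb H\Big(\frac1N\sum_{i=1}^N\Phi(x,\xi^i),\ \mathbb E[\Phi(x,\xi)]\Big).$$

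**Corollary 5.2.** *Fix one of the three types.*

*(a) If $\mathbb E\kappa^p<\infty$, some scheme satisfies $\sum_NN^{b-1}\mathbb P\{H_N>\epsilon\}<\infty$ and $\mathbb P\{H_N>\epsilon\}=o(N^{-b})$ for all $\epsilon>0$.*

*(b) If this series converges for some scheme and some $\epsilon>0$, then $\mathbb E\|\Phi(x,\xi)\|^p<\infty$ at every $x$ such that $0\in\Phi(x,\xi)$ for all $\xi$.*

*Proof.* As in [1, Section 3.2], $H_N$ is the uniform SAA error of the support function $G(x,u,\xi)=\max_{y\in\Phi(x,\xi)}u^\top y$ over $x\in\mathcal X$ and $\|u\|_2\le1$. Theorem 4.2(a) gives (a).

For (b), let $e_1,\dots,e_n$ be the coordinate vectors. The $2n$ variables $G(x,\pm e_j,\xi)$ are nonnegative, and their sum dominates $\|\Phi(x,\xi)\|$. Apply Theorem 4.2(b) to each of them. $\square$

## 6 Conclusions

We have determined how much dependence can reduce the failure probability of the SAA when every scenario keeps its true heavy tailed law. With tail exponent $p>1$, the best worst-case exponent is $p$ for a known sample size, $\max\{p/2,p-1\}$ for an extensible sequence, and $p-1$ for a stationary sequence. For nonnegative convex costs on a polytope, these exponents describe each individual problem.

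Two points are not settled here. One is the precise threshold in the borderline case $\frac1p=\frac12-\frac\gamma n$. The other is the exact asymptotic constant for extensible and stationary schemes.
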